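# How Many Traces Does an Action Log Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The credit distribution model predicts the influence spread of a seed set directly from a log of past propagation traces. We ask how few traces can make the same predictions, if the new traces may be synthetic and carry weights. Fix $0<\varepsilon<1$. We show that every log on $n$ users can be replaced by $O(k^{1/\varepsilon+1}\log^3(ek)\log n)$ such traces, preserving the spread of every set of at most $k$ seeds within a factor $1+\varepsilon$. The accuracy must appear in the exponent, since some logs need $\Omega(k^{\lceil 1/\varepsilon\rceil-1})$ traces. For selecting seeds, $O(\varepsilon^{-3}k\log n)$ traces suffice.

Arcs are much easier to remove than traces. By changing only direct credits, every log $\mathbb L$ can be thinned to an average of $O(\varepsilon^{-2}\log^4|\mathbb L|)$ arcs per tuple, preserving the spread of all seed sets within $1\pm\varepsilon$.

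## 1. INTRODUCTION

Influence maximization asks for $k$ users of a social network whose adoption of a product would spread furthest [11]. The usual approach fits a propagation model and simulates it. Goyal, Bonchi and Lakshmanan [8] proposed to work with the data instead. In their *credit distribution* (CD) model, a user who performs an action passes credit back to the neighbors who performed it earlier. The spread of a seed set is the credit it collects over the whole log.

The price is that the model is as large as the data. The authors of [8] report memory use in the tens of gigabytes, and they observe experimentally that many traces and many small credits can be dropped. Neither operation is safe in the worst case (Section 3).

There is no need, however, to keep the original traces. A single trace on $n$ users can have order $n^2$ adjustable credits, and it can hold many small propagations side by side. *Can a few well-designed traces predict everything that a large log predicts?*

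We make the following contributions. Throughout, $0<\varepsilon<1$.

- We replace any log by weighted synthetic traces that preserve the spread of all sets of at most $k$ seeds within a factor $1+\varepsilon$. For fixed $\varepsilon$, their number is $k^{1/\varepsilon+1}$ up to logarithmic factors. It drops to $k^{1/\varepsilon}$, again up to logarithmic factors, for a polynomial-size list of seed sets. For seed selection alone, $O(\varepsilon^{-3}k\log n)$ traces suffice (Section 4).

- We prove that, for fixed $\varepsilon$, some logs need $\Omega(k^{\lceil1/\varepsilon\rceil-1})$ traces, even for a list of $O(n)$ seed sets. Thus the optimal exponent of $k$ is within one of $1/\varepsilon$. Already for three seeds, the number of traces can be exponential in $1/\varepsilon$ (Section 5).

- We thin each trace to nearly linearly many of its own arcs, preserving the spread of seed sets of every size within $1\pm\varepsilon$. This also sparsifies the linear threshold model on acyclic graphs (Section 6).

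## 2. BACKGROUND

A *trace* $a$ is a directed acyclic graph on a set $V(a)$ of users. Each arc $(v,u)$ carries a *direct credit* $\gamma_{v,u}(a)\ge0$, with $\sum_v\gamma_{v,u}(a)\le1$. The *equal credit rule* divides one unit evenly among the arcs entering $u$. The total credit that $u$ gives to a set $S$, and the spread of $S$, are

$$\Gamma_{S,u}(a)=\begin{cases}1&u\in S,\\ \sum_v\gamma_{v,u}(a)\,\Gamma_{S,v}(a)&u\notin S,\end{cases}\qquad \sigma(S)=\sum_a\sum_{u\in V(a)}\omega(u,a)\,\Gamma_{S,u}(a).$$

The model of [8] uses the *standard weights* $\omega(u,a)=1/\mathcal A_u$, where $\mathcal A_u$ is the number of traces containing $u$. A *log* $\mathbb L$ is a collection of traces with standard weights. It has $|\mathbb L|=\sum_a|V(a)|$ *tuples*, and we assume that each of its $n\ge2$ users occurs in some trace. A *weighted log* may have any weights $\omega(u,a)\ge0$. We write $\sigma(v)$ for $\sigma(\{v\})$.

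**Credit walks.** A walk in trace $a$ moves from its current user $u$ to $v$ with probability $\gamma_{v,u}(a)$, and stops with the remaining probability. By induction, $\Gamma_{S,u}(a)$ is the probability that a walk from $u$ meets $S$. Starting mass $\omega(u,a)$ at each tuple defines a measure $\mu$ on walks, and

$$\sigma(S)=\mu(\text{walks that meet }S).\tag{1}$$

For a log with one trace, this is the live-edge description of the linear threshold (LT) model on an acyclic graph [11].

The mass of a walk through a user $z$ is the product of a factor for its part before $z$ and a factor for its part after $z$. By acyclicity, any two such parts can be joined. This gives the *Markov property*: within one trace, conditioned on visiting $z$, the two parts are independent.

**PROBLEM 1 (LOG SUMMARIZATION).** *Given a log with spread $\sigma$ and a family $\mathcal F$ of seed sets, find a weighted log with as few traces as possible whose spread $\sigma'$ satisfies*

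$$\sigma(S)\le\sigma'(S)\le(1+\varepsilon)\,\sigma(S)\qquad\text{for all }S\in\mathcal F.$$

Any weighted log satisfying these inequalities is an *$\varepsilon$-summary for $\mathcal F$*. When $\mathcal F$ consists of all sets of at most $k$ users, it is a *$(k,\varepsilon)$-summary*. Its traces are synthetic, so their arcs need not be social ties. Since weights can be rescaled, making the error one-sided is only a normalization.

### 2.1 Other Related Work

Equation (1) makes $\sigma$ a weighted coverage function, and sampling from $\mu$ is the reverse sampling of Borgs *et al.* [3]. Badanidiyuru *et al.* [2] approximate any coverage function using polynomially many elements. The sparsification of sums of norms by Jambulapati *et al.* [10] implies that $\tilde O(n/\varepsilon^2)$ reweighted original traces preserve all spreads. Selecting original traces cannot remove the linear dependence on $n$, even for $k=1$. Our summaries make it logarithmic for fixed $k$ and $\varepsilon$.

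Sadeh *et al.* [13] bound the number of simulations needed for seed selection in several propagation models, in terms of the number of diffusion steps. Min-hash sketches, as used by Cohen *et al.* [5], estimate the spread of all sets of at most $k$ seeds from $O(\varepsilon^{-2}k\log n)$ numbers per user. Such a sketch is not itself a log. Our lower bound therefore concerns what traces can express, rather than how many bits must be stored.

Mathioudakis *et al.* [12] sparsify influence networks so as to retain the likelihood of the observed traces. Our thinning theorem guarantees the spread of every seed set instead. It rests on the notion of Eulerian approximation of Cohen *et al.* [6] and on the cycle sampling of Chu *et al.* [4].

## 3. WHY SYNTHETIC TRACES AND WEIGHTS MATTER

Could a simpler kind of summary work? We consider three candidates.

**Truncating credits.** The algorithm of [8] discards credits below a threshold $\lambda$. Take one trace with $d>1/\lambda$ early users, and link every other user to all of them. Under the equal credit rule, all direct credits are discarded. The spread of an early user falls from $n/d$ to 1.

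**Keeping some original traces.** Take $n/2$ traces on disjoint pairs of users. Dropping any one loses the spread of its users, however the others are weighted.

**Synthetic traces with standard weights.** These fail already for pairs.

**PROPOSITION 1.** *There is a log on $n+1$ users for which every $(2,0.1)$-summary with standard weights has at least $(n-1)/36$ traces.*

PROOF. Take one trace whose walk from $u_0$ visits $u_1,\dots,u_n$ with certainty. Let each of $u_1,\dots,u_n$ also perform $20n$ actions alone. Every nonempty $S\subseteq\{u_1,\dots,u_n\}$ then has $|S|+1\le\sigma(S)\le|S|+1.05$.

Consider a summary with $T$ traces. The walks visiting both $u_i$ and $u_j$ have mass $\sigma'(u_i)+\sigma'(u_j)-\sigma'(\{u_i,u_j\})>1/2$. Summed over pairs, this is at least $n(n-1)/4$.

In trace $a$ of the summary, the walks visiting $u_i$ and later $u_j$ have mass at most

$$\sigma'(u_i)\,\Gamma_{\{u_j\},u_i}(a)\le3T\,\omega(u_i,a)\,\Gamma_{\{u_j\},u_i}(a),$$

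because $\sigma'(u_i)\le3$ and standard weights are at least $1/T$. The sum over $a$ and $i$ is at most $3T\sigma'(u_j)\le9T$. Hence $9Tn\ge n(n-1)/4$. □

## 4. SUMMARIZING A LOG

**THEOREM 1.** *For every log and every nonempty family $\mathcal F$ of sets of at most $k$ users, there is an $\varepsilon$-summary for $\mathcal F$ with*

$$O\big((ek)^{1/\varepsilon}\,\varepsilon^{-6}\log^3(ek)\,\log(2|\mathcal F|)\big)$$

*traces. In particular, for fixed $\varepsilon$, there is a $(k,\varepsilon)$-summary with $O(k^{1/\varepsilon+1}\log^3(ek)\log n)$ traces.*

Let $\mathrm{OPT}$ be the largest spread of $k$ seeds. For selecting seeds, an error that is small relative to $\mathrm{OPT}$ is enough.

**THEOREM 2.** *For every log there is a weighted log with $O(\varepsilon^{-3}k\log n)$ traces such that $|\sigma'(S)-\sigma(S)|\le\varepsilon\,\mathrm{OPT}$ whenever $|S|\le k$.*

### 4.1 Overview of the method

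We sample walks and pack them into a trace as disjoint chains. To avoid collisions, the sampling rate must be low enough for the most influential user. To be accurate, it must be high enough for the least influential one. We reconcile the two by separating users into blocks of comparable spread. The block boundaries are shifted at random, in the manner of Hochbaum and Maass [9].

Fix $\eta\le1/10$.

> **Algorithm 1** *SampleTrace*
>
> **Input:** a partition of the users into blocks, and weights $b_B$ with $\sigma(v)\le\eta b_B$ for every $v$ in block $B$
>
> **Output:** one weighted trace
>
> For each block $B$, independently:
> 1. Sample each walk $P$ an independent Poisson number of times, with mean $\mu(P)/b_B$.
> 2. Restrict the sampled walks to $B$. Delete every user who lies on more than one of them.
> 3. Make each nonempty remainder a chain with direct credits 1. Give weight $b_B$ to the user from whom a walk traverses the whole chain, and weight 0 to the others.

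Step 1 can be implemented by drawing a Poisson number of independent walks, with mean $n/b_B$. The chains are disjoint, so together they form one trace. Its spread $X(S)$ is the total weight of the chains that meet $S$.

### 4.2 Proof of Theorems 1 and 2

Allow the partition to be random, and put $Y(S)=\sum_B\sigma(S\cap B)$. Draw $T$ traces independently, each with its own partition, and divide all weights by $T$. Let $\bar X$ be the spread of the resulting weighted log.

**LEMMA 1.** *Fix $S$ and $b>0$. Suppose that always $Y(S)\le\eta b$, and that every block meeting $S$ has $b_B\le b$. Then for every $\Delta>0$,*

$$\Pr\big[\,|\bar X(S)-\mathbb EY(S)|>3\eta\,\mathbb EY(S)+\Delta\,\big]\le2e^{-\eta T\Delta/b}.$$

PROOF. Drop $S$ from the notation and condition on the partition. We have $X\le X^+=\sum_Bb_BN_B$, where $N_B$ counts the walks sampled for $B$ that meet $S\cap B$. The $N_B$ are independent Poisson variables with means $\sigma(S\cap B)/b_B$. Using $e^x\le1+x+x^2$ on $[0,1]$ twice,

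$$\mathbb Ee^{\eta X/b}\le e^{\eta(1+\eta)Y/b}\le1+\eta(1+3\eta)Y/b.$$

For a walk $P$ meeting $S\cap B$, fix a user $v$ in the intersection. With probability $(\mu(P)/b_B)\,e^{-\sigma(v)/b_B}$, the walk $P$ is sampled once and no other walk through $v$ is sampled. In that case $P$ contributes $b_B$ to $X$. Summing gives $\mathbb EX\ge(1-\eta)Y$.

Also $\mathbb EX^2\le\mathbb E(X^+)^2\le bY+Y^2\le2bY$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get

$$\mathbb Ee^{-\eta X/b}\le1-\eta(1-2\eta)Y/b.$$

Both bounds are linear in $Y$, so we may average them over the partition. Now use $1+x\le e^x$, multiply over the $T$ traces, and apply Markov's inequality to each tail. □

For $\rho>1$ and $s$ uniform in $[0,1)$, define the blocks

$$B_j=\{v:\rho^{j+s}\le\sigma(v)<\rho^{j+s+1}\},\qquad j\in\mathbb Z.\tag{2}$$

**LEMMA 2.** *For the partition (2) and $|S|\le k$,*

$$\sigma(S)\le\mathbb EY(S)\le\Big(1+\frac{\ln(ek)}{\ln\rho}\Big)\sigma(S).$$

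PROOF. The first inequality follows from (1) by a union bound. For the second, let $S$ be nonempty. The highest block meeting $S$ contributes at most $\sigma(S)$. Any lower block has an upper boundary $\theta\le\max_{v\in S}\sigma(v)\le\sigma(S)$, and it contributes at most $\min(\sigma(S),k\theta)$. Averaged over $s$, the lower blocks contribute at most

$$\frac1{\ln\rho}\int_0^{\sigma(S)}\min(\sigma(S),k\theta)\,\frac{d\theta}\theta=\frac{1+\ln k}{\ln\rho}\,\sigma(S).\qquad\square$$

*Proof of Theorem 1:* Set $\rho=e\,(ek)^{1/\varepsilon}$ and $\eta=\varepsilon^2/(50\ln(ek))$. Use the partition (2), with weight $\rho^{j+s+1}/\eta$ on $B_j$. Then

$$\frac{\ln(ek)}{\ln\rho}=\varepsilon-\frac{\varepsilon^2}{\varepsilon+\ln(ek)}\le\varepsilon-25\eta.$$

For nonempty $S\in\mathcal F$, Lemma 1 applies with $b=\rho\sigma(S)/\eta$, since $Y(S)\le k\sigma(S)\le\eta b$. Take $\Delta=\eta\sigma(S)$ and $T=\lceil\rho\eta^{-3}\ln(4|\mathcal F|)\rceil$. By Lemma 2 and a union bound, with probability at least $1/2$ every $S\in\mathcal F$ satisfies

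$$(1-4\eta)\,\sigma(S)\le\bar X(S)\le(1+\varepsilon-18\eta)\,\sigma(S)\le(1-4\eta)(1+\varepsilon)\,\sigma(S).$$

Dividing the weights by $1-4\eta$ gives the summary. The last claim follows from $|\mathcal F|\le(n+1)^k$. □

*Proof of Theorem 2:* Set $\eta=\varepsilon/10$. Use a single block of weight $b=\mathrm{OPT}/\eta$, so that $Y(S)=\sigma(S)\le\eta b$. Apply Lemma 1 with $\Delta=\eta\,\mathrm{OPT}$. Each set has error greater than $4\eta\,\mathrm{OPT}$ with probability at most $2e^{-\eta^3T}$. A union bound completes the proof. □

## 5. A LOWER BOUND

Algorithm 1 uses only disjoint chains, and it severs every connection between blocks. One might expect traces that branch and merge to bring the count down to a polynomial in $k$, $1/\varepsilon$ and $\log n$. They cannot.

**THEOREM 3.** *The following hold for logs with the equal credit rule, even if the summary may introduce new users.*

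*(i) Fix $\varepsilon$. For every sufficiently large $k$ there is a log with $n=k^{O(1/\varepsilon)}$ users, and a family of $O(n)$ sets of size at most $k$, for which every $\varepsilon$-summary has $\Omega(k^{\lceil1/\varepsilon\rceil-1})$ traces.*

*(ii) There is an absolute constant $c_0>0$ such that, for all $k\ge3$ and $\varepsilon\le c_0$, some log on $k^{O(1/\varepsilon)}$ users has no $(k,\varepsilon)$-summary with fewer than $c_0(k-1)^{\lfloor1/(2\varepsilon)\rfloor}$ traces.*

### 5.1 The construction

A set of $k$ seeds can test whether an influential user shares its walks with $k-1$ lesser users. Each such test tolerates a loss of $\varepsilon$. Chaining $D<1/\varepsilon$ tests therefore ties users together across a factor of $(k-1)^D$. We arrange that a walk can respect these ties only by remembering which of $(k-1)^D$ lesser users it visited. The Markov property makes it forget, unless there are many traces.

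**Parameters.** Put $D=\lceil1/\varepsilon\rceil-1$ in case (i), and $D=\lfloor1/(2\varepsilon)\rfloor$ in case (ii). Define

$$N=(k-1)^D,\quad\beta=1-D\varepsilon,\quad\alpha=\beta/4,\quad M=8/\alpha,\quad\varepsilon_1=(1+\beta/2)\varepsilon.$$

Then $\beta>0$ and $D\varepsilon_1\le1-2\alpha$. In particular, $\varepsilon_1<1$. Let $q$ be the least power of two with

$$\frac1q+2\sqrt{\frac{2M^3}q}\le\frac{\alpha^2}{128}.\tag{3}$$

In case (i), $q$ depends only on $\varepsilon$, so we may assume $k\ge q$. In case (ii), $\beta\ge1/2$, so $q$ is bounded by an absolute constant. We may then assume $\varepsilon_1\log_2q\le\alpha$.

**Colorings.** Call the $N$ words in $\{1,\dots,k-1\}^D$ *leaves*. Identify them with distinct vectors in $I=\mathbb F_q^{\lceil\log_qN\rceil}$. Each $i\in I$ colors the leaves by $\chi_i(u)=\langle i,u\rangle$. We have $q\le|I|\le qN$. Two distinct leaves receive the same color for exactly a $1/q$ fraction of the indices $i$.

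**Core users.** For each $i$, build a hierarchy of partitions of the leaves:

1. Start with a single part. Separate the colors of $\chi_i$ in $\log_2q$ rounds, halving the set of colors in each round.
2. In $D$ further rounds, split by the first letter, the second letter, and so on.

Create a user $y$ for each nonempty part $A_y$ at each level. The users of the last level are the leaves themselves, and all hierarchies share them. Every other user has at most $k-1$ children. We call all these users *core users*.

Let $R_i$ be the level reached after step 1, which has one user per nonempty color class. Let $z_i(u)\in R_i$ be the user whose class contains leaf $u$.

**The log.** There is one action for each leaf $u$. Arrange the core users $y$ with $u\in A_y$ in a line, with a new relay user between consecutive ones. Attach $m$ new followers to the end of the line. Users act in this order, and the social graph has only these ties.

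Each participant has at most one earlier neighbor in the action, so all direct credits are 1. Let $n_0$ count the core and relay users, and take $m=\lceil4n_0/(\beta\varepsilon)\rceil$. For a nonempty set $S$ of core users, put $\mathrm{cov}(S)=|\bigcup_{y\in S}A_y|$. Then

$$m\,\mathrm{cov}(S)\le\sigma(S)\le m\,\mathrm{cov}(S)+n_0\le(1+\beta\varepsilon/4)\,m\,\mathrm{cov}(S).\tag{4}$$

The number of users is polynomial in $N$, $1/\varepsilon$ and $1/\beta$, as required.

The family $\mathcal F$ contains each core singleton, and each non-leaf core user together with its children. In case (i) it also contains the sets $R_i$.

### 5.2 Proof of Theorem 3

Take an $\varepsilon$-summary for $\mathcal F$ with $T$ traces, and divide its weights by $m$. From now on, $\mu$ is its walk measure and $f$ is its spread. By (4),

$$\mathrm{cov}(S)\le f(S)\le(1+\varepsilon_1)\,\mathrm{cov}(S)\qquad(S\in\mathcal F).\tag{5}$$

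In particular, $f(u)\le2$ for each leaf $u$, and $\sum_{z\in R_i}f(z)\le2N$ for each $i$.

**LEMMA 3.** *For every $i$, the walks that contain both some leaf $u$ and the user $z_i(u)$ have mass at least $\alpha N$.*

PROOF. Let $S$ consist of a non-leaf core user $y$ and its children. The walks visiting $y$ but none of its children have mass $f(S)-f(y)\le\varepsilon_1|A_y|$, by (5). Over one level of a hierarchy, these masses total at most $\varepsilon_1N$.

The walks meeting $R_i$ have mass at least $(1-\alpha)N$. In case (i), this follows directly from (5). In case (ii), the walks through the top user have mass at least $N$, and descending to $R_i$ loses at most $\varepsilon_1N\log_2q\le\alpha N$.

Discard the walks that visit a user but none of its children in one of the last $D$ rounds. This loses at most $D\varepsilon_1N\le(1-2\alpha)N$. Each remaining walk through $z\in R_i$ contains a child of $z$, a child of that child, and so on down to a leaf of $A_z$. □

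A *visit* is a pair $(P,u)$, where $u$ is a leaf on the walk $P$. Give it mass $\mu(P)$. All visits together have mass at most $2N$.

Call a visit *$i$-good* if $P$ contains $z_i(u)$, at most $M$ leaves, and at most $M$ users of $R_i$. By Markov's inequality, each of the last two conditions excludes walks of mass at most $2N/M$. By Lemma 3, the $i$-good visits therefore have mass at least $\alpha N/2$.

On such a visit, $u$ comes either before or after $z_i(u)$. Averaged over $i$, one of the two cases has mass at least $\alpha N/4$. The Markov property is symmetric under reversing walks, so we may assume it is the first. Let $F_i$ be the set of $i$-good visits on which $u$ precedes $z_i(u)$.

Let $G_{ij}$ consist of the visits in $F_i\cap F_j$ on which $z_i(u)$ lies strictly between $u$ and $z_j(u)$. Expectations over indices are uniform on $I$.

**LEMMA 4.** *Some $i$ satisfies $\mathbb E_j\,\mu(G_{ij})\ge\alpha^2N/64-N/q$.*

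PROOF. By the Cauchy–Schwarz inequality on visits,

$$\mathbb E_{i,j}\,\mu(F_i\cap F_j)=\int(\mathbb E_i\mathbf 1_{F_i})^2\,d\mu\ge\frac{(\alpha N/4)^2}{2N}=\frac{\alpha^2N}{32}.$$

The terms with $i=j$ contribute at most $2N/q$. For $i\ne j$, the set $F_i\cap F_j$ is the disjoint union of $G_{ij}$ and $G_{ji}$. The claim follows by symmetry and averaging. □

**LEMMA 5.** *Every $i$ satisfies $\mathbb E_j\,\mu(G_{ij})\le2TMq^2+2N\sqrt{2M^3/q}$.*

PROOF. For a trace $a$ and a user $z\in R_i$, let $\pi_{a,z}$ be the mass of walks of $a$ through $z$. These masses total at most $2N$.

When $\pi_{a,z}>0$, condition on such a walk. Let $U$ be its set of leaves before $z$. Let $C_j$ be the set of colors of the users of $R_j$ that it visits after $z$. Define

$$p(u)=\Pr[u\in U,\ |U|\le M],\qquad t_j(c)=\Pr[c\in C_j,\ |C_j|\le M].$$

Both vectors depend on $(a,z)$. Each has entries in $[0,1]$ that sum to at most $M$.

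Call a leaf *heavy* if $p(u)>1/q$ for some pair $(a,z)$, and *light* otherwise. There are at most $Tq$ pairs, and each makes at most $Mq$ leaves heavy. The visits to heavy leaves thus have mass at most $2TMq^2$.

By the Markov property, $U$ and $C_j$ are independent. The remaining visits of $G_{ij}$ therefore have mass at most

$$\sum_{a,z}\pi_{a,z}\sum_ct_j(c)\,p_j(c),\qquad\text{where }\ p_j(c)=\sum_{u\text{ light},\ \chi_j(u)=c}p(u).$$

The inner sum is at most $(M\sum_cp_j(c)^2)^{1/2}$, by Cauchy–Schwarz. The vector $p$ does not depend on $j$, so the collision probability of the colorings gives

$$\mathbb E_j\sum_cp_j(c)^2\le\sum_{u\text{ light}}p(u)^2+\frac{M^2}q\le\frac{2M^2}q.$$

By Jensen's inequality, the inner sum has expectation at most $\sqrt{2M^3/q}$. □

*Proof of Theorem 3:* Lemmas 4 and 5, together with (3), give

$$T\ge\frac{\alpha^2}{256\,Mq^2}\,(k-1)^D.$$

The coefficient depends only on $\varepsilon$ in case (i). It is bounded below by a positive absolute constant in case (ii). □

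## 6. THINNING THE TRACES

We now keep all traces and their standard weights, and remove arcs instead.

**THEOREM 4.** *Given a log $\mathbb L$ with rational direct credits, one can compute new direct credits in expected polynomial time such that:*

- *in each trace $a$, they are supported on $O(|V(a)|\,\varepsilon^{-2}\log^4|\mathbb L|)$ of the original arcs; and*
- *the new spread satisfies $|\sigma'(S)-\sigma(S)|\le\varepsilon\,\sigma(S)$ for every seed set $S$.*

With one trace, this says that every acyclic LT network on $n$ nodes has a reweighted subgraph with $O(n\varepsilon^{-2}\log^4n)$ arcs that preserves all spreads within $1\pm\varepsilon$.

### 6.1 Credit as a circulation

It suffices to treat one trace, so let $\sigma$ denote its contribution. Add a root $r$, and regard each walk as leaving $r$ and returning there when it stops. Let $w(x,y)$ be the mass of walks that step from $x$ to $y$. Then $w$ is a circulation on $\nu=|V(a)|+1$ nodes, with $w(r,u)=\omega(u,a)$.

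Conversely, a circulation on these arcs that is positive on every arc leaving $r$ defines a weighted trace. Its weights are $w(r,u)$, and its credits are $\gamma_{v,u}=w(u,v)/\sum_yw(u,y)$. All circulations below are of this kind.

For functions $f,g$ on the nodes, define

$$\mathcal E(f,g)=\sum_{x,y}w(x,y)f(x)\big(g(x)-g(y)\big)=\sum_{x,y}w(x,y)g(y)\big(f(y)-f(x)\big).\tag{6}$$

The two sums agree by flow conservation. Adding a constant to $f$ or $g$ does not change them. Moreover,

$$Q(f):=\mathcal E(f,f)=\tfrac12\sum_{x,y}w(x,y)\big(f(x)-f(y)\big)^2.$$

Following [6], a circulation $\tilde w$ with form $\tilde{\mathcal E}$ is an *$\eta$-approximation* of $w$ if, for all $f$ and $g$,

$$|\tilde{\mathcal E}(f,g)-\mathcal E(f,g)|\le\eta\sqrt{Q(f)Q(g)}.$$

The next proof identifies the spread of $S$ with the capacity between $r$ and $S$. It uses standard identities for capacities of non-reversible chains; see [7].

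**LEMMA 6.** *If $\tilde w$ is an $\eta$-approximation of $w$ with $\eta\le1/4$, then $|\tilde\sigma(S)-\sigma(S)|\le2\eta\,\sigma(S)$ for every $S$.*

PROOF. Fix a nonempty $S\subseteq V(a)$. Call a function *admissible* if it is 1 on $S$ and 0 at $r$. Let $h$ be the admissible function with $h(u)=\Gamma_{S,u}$.

In the first sum of (6) with $g=h$, the terms of each $x\notin S\cup\{r\}$ cancel. So for every admissible $f$,

$$\mathcal E(f,h)=\mathcal E(f-1,h)=\sum_uw(r,u)h(u)=\sigma(S).$$

Likewise $\tilde{\mathcal E}(f,\tilde h)=\tilde\sigma(S)$, where $\tilde h$ is defined from $\tilde w$.

Let $h^*$ be the admissible function whose value at each $y\notin S\cup\{r\}$ is the $w$-weighted average of its values at the in-neighbors of $y$. It exists by acyclicity. By the second sum of (6), $\mathcal E(h^*,g)$ is the same for all admissible $g$. It therefore equals $\mathcal E(h^*,h)=\sigma(S)$. Thus

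$$Q(h^*)=\mathcal E(h^*,\tilde h)=\sigma(S),\qquad\tilde{\mathcal E}(\tilde h,\tilde h)=\tilde{\mathcal E}(h^*,\tilde h)=\tilde\sigma(S).$$

The approximation property gives $Q(\tilde h)\le\tilde\sigma(S)/(1-\eta)$. Applying it again to the pair $(h^*,\tilde h)$ shows that $t=\tilde\sigma(S)/\sigma(S)$ satisfies $|t-1|\le\eta\sqrt{4t/3}$. This forces $t\le3$, and hence $|t-1|\le2\eta$. □

### 6.2 Proof of Theorem 4

The following argument is that of Chu *et al.* [4]. We include it because we must retain the arcs at the root.

**LEMMA 7.** *For $\eta\le1/4$, one can find in expected polynomial time an $\eta$-approximation of $w$ supported on $O(\nu\eta^{-2}\log^4|\mathbb L|)$ of its arcs. It changes each $w(r,u)$ by a factor within $1\pm\eta/2$.*

PROOF. **Rounding.** Put $\delta=\eta/(16\nu^2|\mathbb L|)$. By integrality of the circulation polytope, we can round every arc up or down to a multiple of $\delta$ and retain a circulation.

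If $f(r)=g(r)=0$, this changes $\mathcal E(f,g)$ by at most $2\delta\nu^2\|f\|_\infty\|g\|_\infty$. Since $w(r,u)\ge1/|\mathbb L|$, we have $\|f\|_\infty^2\le2|\mathbb L|\,Q(f)$, and likewise for $g$. The rounding is thus an $(\eta/4)$-approximation, and it changes each $w(r,u)$ within the stated factor.

Leave the arcs at $r$ fixed from now on, and call the others *inner*. Split each inner arc into parallel arcs with weights of the form $2^j\delta$, using its binary expansion. By acyclicity, no arc ever carries more than the outflow of $r$, which is at most $2\nu$. So there are $J=O(\log(|\mathbb L|/\eta))$ possible weights.

**One round.** Suppose there are $m>K\nu(\eta^{-2}\log^4\nu+J)$ inner arcs, where $K$ is a large constant. Let $w$ and $Q$ refer to the current circulation.

Let $R_e$ be the effective resistance of arc $e$ in the undirected graph with conductances $w$. Foster's identity states that $\sum_ew_eR_e=\nu-1$. Hence at least $m/2$ inner arcs have $w_eR_e\le2\nu/m$.

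A multigraph with more than $2\nu$ edges has a subgraph of minimum degree three, and so a cycle of length at most $\ell=O(\log\nu)$. Among these arcs, extract such cycles within each weight class, ignoring directions. We obtain arc-disjoint cycles covering at least $m/2-2\nu J\ge m/4$ arcs.

Orient each cycle independently at random. Double the arcs that agree with its orientation and delete the others. This preserves flow conservation. In expectation half of the cycle arcs are deleted, so with probability at least $1/3$ we delete at least $m/16$ arcs.

**The error of a round.** A cycle $C$ with common weight $w_C$ changes $\mathcal E$ by $\pm A_C$, where

$$A_C(f,g)=w_C\sum_{e=(x,y)\in C}s_e\,f(x)\big(g(x)-g(y)\big),$$

and $s_e=\pm1$ records agreement with a fixed orientation. The signed differences of $g$ sum to zero around $C$. We may therefore subtract from $f$ its value at one node of $C$.

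Write $Q_C$ for the part of $Q$ on $C$. Cauchy–Schwarz and the resistance bound give, respectively,

$$|A_C(f,g)|\le2\ell\sqrt{Q_C(f)Q_C(g)},\qquad Q_C\le\frac{2\ell\nu}m\,Q.$$

Represent $A_C$ in a $Q$-orthonormal basis of the functions vanishing at $r$. Since $\sum_CQ_C\le Q$, both $\|\sum_CA_CA_C^\top\|$ and $\|\sum_CA_C^\top A_C\|$ are at most $v=8\ell^3\nu/m$.

Under these two bounds, the matrix Rademacher inequality [14] states that

$$\Pr\Big[\big\|\textstyle\sum_C\pm A_C\big\|\ge t\Big]\le2\nu e^{-t^2/(2v)}.$$

So with probability at least $9/10$, the round is an $O(\sqrt{\nu\log^4\nu/m})$-approximation. We resample until both this event and the deletion event occur. Both can be checked in polynomial time.

**All rounds.** The value of $m$ falls geometrically. For large $K$, the errors of the rounds therefore sum to at most $\eta/4$. Successive approximations whose errors sum to $s$ compose to an $se^s$-approximation. Including the rounding, $s\le\eta/2$, so the total error is at most $\eta$. □

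*Proof of Theorem 4:* Apply Lemma 7 to each trace with $\eta=\varepsilon/4$, and read off the new credits. By Lemma 6, every spread changes by a factor within $1\pm2\eta$. Spread is a nonnegative linear function of the weights, so restoring the standard weights costs a further factor within $1\pm\eta$. Summing over the traces proves the theorem. □

## 7. CONCLUSIONS AND DISCUSSION

We asked how much of an action log is needed to reproduce the predictions of the credit distribution model. For fixed accuracy, polylogarithmically many arcs per tuple suffice. For fixed $\varepsilon$, the worst-case number of weighted synthetic traces lies between $k^{\lceil1/\varepsilon\rceil-1}$ and $k^{1/\varepsilon+1}$, up to factors logarithmic in $k$ and $n$. Seed selection needs only $O(\varepsilon^{-3}k\log n)$ such traces. The two tasks evaluated in [8], predicting spread and selecting seeds, thus make very different demands on a summary.

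Each weighted trace is an acyclic LT model with node weights. Theorems 1 and 3 therefore also bound how many such models must be added together to imitate a log.

We have not determined the exact exponent. For polynomial-size lists of seed sets, our exponents are $\lceil1/\varepsilon\rceil-1$ and $1/\varepsilon$, and they meet as $\varepsilon$ increases to $1/D$ for any positive integer $D$. Whether preserving all sets of $k$ seeds costs the further factor of $k$ remains open.
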